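\documentclass[11pt,DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\hb}{\bm{h}}
\newcommand{\td}{\delta_{\square}^{\mathcal{T}}}
\newcommand{\ginv}{\bar{\gamma}^{\leftarrow}}
\newcommand{\FNN}{\mathsf{FNN}}
\newcommand{\wlone}{$1$-\textsf{WL}}
\newcommand{\gap}{|\ell_{\mathrm{exp}}(h_{\cS})-\ell_{\mathrm{emp}}(h_{\cS})|}
\DeclareMathOperator{\tr}{Tr}

\title{\normalfont\bfseries Equicontinuity without graphons: An elementary generalization analysis of graph neural networks}
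\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vasileiou, Finkelshtein, Geerts, Levie, and Morris bound the generalization error of message-passing graph neural networks (MPNNs) by covering numbers for the Tree distance. The theorem behind their bounds says that MPNNs with order-normalized sum aggregation are equicontinuous in this distance, uniformly in the number of vertices. Its known proof passes through graphons, iterated degree measures, and compactness, and it gives no rate. Here, we prove the theorem with about a page of linear algebra and obtain an explicit modulus that depends on neither the order of the graphs nor the width of the network. We then recover the generalization bounds, replacing the original construction of a cover by the pigeonhole principle. As a supplement, we show that the optimal H\"older exponent is $1/2$.
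\end{abstract}

\tableofcontents

\section{Introduction}

Molecules, social networks, and many other kinds of data come as graphs, and \emph{message-passing graph neural networks} (MPNNs) are a standard tool for learning from them. How well they generalize depends on how many substantially different inputs they can see. \citet{Mor23} made this precise by counting the graphs that the \emph{$1$-dimensional Weisfeiler--Leman algorithm} (\wlone) distinguishes. \citet{Vas25} refined the count to a covering number for the \emph{Tree distance}, so that similar graphs are counted only once.

The refinement is justified by their Theorem~17: graphs that are close in the normalized Tree distance receive close MPNN outputs, uniformly over the networks and over the order of the graphs. Their Propositions~18 and~19 turn this theorem into generalization bounds.\footnote{The numbers refer to Section~6.1.1 of the arXiv version.} Although the theorem concerns finite matrices, it is deduced from two results of \citet{Boe23} on graphons. These use Prokhorov metrics on iterated degree measures, the theory of fractional isomorphism of graphons \citep{Gre22}, and the compactness of the graphon space \citep{Lov07}.

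\paragraph{Present work} We argue directly with the two graphs. The doubly-stochastic matrix that attains their Tree distance couples their vertices, and we follow the mean squared difference of the coupled features from layer to layer. Concretely,
\begin{enumerate}
\item we prove the equicontinuity theorem with an explicit modulus (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, uses only the definitions and basic linear algebra. Its central step is to expand one square.
\item We derive the two generalization bounds with smaller constants (Propositions~\ref{prop:gen} and~\ref{prop:wl}). The cover consists of the graphs whose number of edges lies in a suitable residue class. The only outside result needed is Hoeffding's inequality.
\item We show that inserting Grothendieck's inequality into the same proof gives the H\"older exponent $1/2$ at every depth, and that no larger exponent holds even for one layer (Proposition~\ref{prop:sharp}). The first two items do not depend on this one.
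\end{enumerate}

\emph{In short, the generalization analysis under the Tree distance needs no graph limit theory, and without it the bounds become explicit.}

\subsection{Related work}

We first place the theorem among other continuity results and then credit the ideas that we use.

\paragraph{Graph (pseudo-)distances} The Tree distance was proposed by \citet{Gro20} and developed by \citet{Boe21}, who related it to tree homomorphism densities by a compactness argument. \citet{Boe23} connected it to MPNNs; theirs is the only earlier proof we know of that is uniform in the order. \citet{Sve24} proved bi-Lipschitz bounds for a particular architecture and a variant of this distance, on graphs of bounded order.

\paragraph{Generalization abilities of MPNNs} Quantitative continuity is known for other distances, including the Tree Mover's distance \citep{Chu22}, the cut distance \citep{Lev23}, transport distances between iterated degree measures \citep{Rau25}, and a graphop distance \citep{Amr26}. Our induction over layers is the usual one in this literature. The additional difficulty for the Tree distance is that a doubly-stochastic matrix averages features, and averaging does not commute with a non-linear update. The passage from continuity to generalization is due to \citet{Xu12}.

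\paragraph{Proof techniques} The case of distance zero goes back to \citet{Tin86}. A classical argument for it \citep{Ram94} uses that $x=Sy$ and $y=S^\top x$ force $x_u=y_v$ whenever $S_{uv}>0$; our quadratic form measures how far this conclusion fails. The first step of our proof is a matrix version of \citet[Lemma~17]{Boe21}, with column sums in place of interpolation. The second is a relative of the known bounds for commutators with the square root of a positive operator \citep{Boy90,Her23}, but we prove it directly. Our covering bound is an instance of the distance-domination bound of \citet{Mei75}, and choosing a residue class of layers is the familiar shifting trick \citep{Bak94}. The use of Grothendieck's inequality with the cut norm follows \citet{Alo06}.

\section{Background}

We mostly keep the notation of \citet{Vas25}.

\paragraph{Graphs and norms} Let $[n]\coloneqq\{1,\dots,n\}$, and let $\cG_n$ be the set of simple undirected graphs on $[n]$. We write $A(G)$ for the adjacency matrix, $N(v)$ for the neighborhood of $v$, and $D_n$ for the set of doubly-stochastic $n\times n$ matrices. The $u$th row of a matrix $X$ is $X_u$. The \emph{cut norm} of $E\in\Rb^{n\times n}$ is
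\begin{equation}\label{eq:cut}
\|E\|_\square\coloneqq\max_{I,J\subseteq[n]}\Bigl|\sum_{u\in I,\,v\in J}E_{uv}\Bigr|=\max_{x,y\in[0,1]^n}|x^\top Ey|.
\end{equation}
The two maxima agree because a bilinear form takes its extreme values at corners of the cube. Splitting vectors into positive and negative parts gives
\begin{equation}\label{eq:signs}
|x^\top Ey|\le4\|E\|_\square\qquad\text{for }x,y\in[-1,1]^n.
\end{equation}

\subsection{Covering numbers and partitions}

For a finite pseudo-metric space $(\mathcal X,d)$, the \emph{covering number} $\cN(\mathcal X,d,\varepsilon)$ is the least number of closed $\varepsilon$-balls that cover $\mathcal X$. Assigning each point to one such ball partitions $\mathcal X$ into that many cells of diameter at most $2\varepsilon$.

\subsection{MPNNs, supervised learning, and the 1-\textsf{WL}}\label{sec:mpnn}

\paragraph{MPNNs} An $L$-layer MPNN with \emph{order-normalized sum aggregation} gives every vertex the same initial feature $\hb^{(0)}\in\Rb^{d_0}$. On $G\in\cG_n$ it computes, for $t\in[L]$,
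\[
\hb_v^{(t)}\coloneqq\varphi_t\Bigl(\frac1n\sum_{u\in N(v)}\hb_u^{(t-1)}\Bigr)\in\Rb^{d_t},
\qquad\text{and then}\qquad
\hb_G\coloneqq\psi\Bigl(\frac1n\sum_{v\in[n]}\hb_v^{(L)}\Bigr).
\]
Its prediction is $h(G)\coloneqq\FNN(\hb_G)\in\Rb$. The maps $\varphi_t$, $\psi$, and $\FNN$ are Lipschitz for the Euclidean norm, with constants $L_{\varphi_t}$, $L_\psi$, and $L_{\FNN}$. Let $R_t$ be the supremum of $\|\hb_v^{(t)}\|_2$ over all graphs and vertices. It is finite, since $R_0=\|\hb^{(0)}\|_2$ and $R_t\le\|\varphi_t(0)\|_2+L_{\varphi_t}R_{t-1}$.

\paragraph{The hypothesis class} In the manner of \citet{Boe23}, we collect these numbers in one constant,
\[
C(h)\coloneqq L_\psi\sum_{t=1}^LR_{t-1}\prod_{s=t}^LL_{\varphi_s}.
\]
Throughout, $\cH$ is any class of $L$-layer MPNNs, of arbitrary widths, with a common constant $L_{\FNN}$ and a common bound $C(h)\le C$, where $C>0$. Such a $C$ exists whenever the Lipschitz constants, $\|\hb^{(0)}\|_2$, and the $\|\varphi_t(0)\|_2$ are bounded over the class. \citet{Vas25} leave the uniform bound implicit; the result of \citet{Boe23} that they invoke is for networks with a bounded constant. The bound cannot be dropped.\footnote{Take $L=1$, $\hb^{(0)}=n^2$, $\varphi_1(x)=x$, and $\psi(x)=\min\{|x|,1\}$. The empty graph has output $0$ and a one-edge graph has output $1$, while their Tree distance is at most $2$ for every $n$.}

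\paragraph{Supervised learning} Let $\mu$ be a distribution on $\cZ\coloneqq\cG_n\times\{0,1\}$. A learning algorithm maps an i.i.d.\ sample $\cS$ to some $h_\cS\in\cH$. We assume that the loss $\ell$ is $L_\ell$-Lipschitz in its first argument and that $\ell(h(G),y)\in[0,M]$ on $\cH\times\cZ$. Both hold for the cross-entropy loss with bounded predictions. The averages of this loss over $\mu$ and over $\cS$ are $\ell_{\mathrm{exp}}(h)$ and $\ell_{\mathrm{emp}}(h)$.

\paragraph{The Weisfeiler--Leman algorithm} Starting from one color, the \wlone{} repeatedly recolors each vertex by its own color and the multiset of its neighbors' colors, until the partition is stable. Two graphs are \emph{\wlone-equivalent} if, in the stable coloring of their disjoint union, every color occurs equally often in both. Equivalent graphs have the same degrees and hence the same number of edges. We write $m_n$ for the number of equivalence classes in $\cG_n$.

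\section{The Tree distance on the set of graphs}\label{sec:tree}

The \emph{Tree distance} of $G,H\in\cG_n$ is
\[
\td(G,H)\coloneqq\min_{S\in D_n}\|A(G)S-SA(H)\|_\square.
\]
The following known facts \citep{Tin86,Boe21} are needed only for the generalization bounds. Their short proofs are recalled in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:tree}
The Tree distance is a pseudo-metric on $\cG_n$. It vanishes on \wlone-equivalent graphs, and it is at most $2k$ on graphs that differ in at most $k$ edges.
\end{lemma}

\section{Robustness framework}\label{sec:robust}

Call $\cH$ \emph{$(K,\omega)$-robust} if $\cZ$ has a partition into at most $K$ cells such that, for every $h\in\cH$, the loss $\ell(h(G),y)$ varies by at most $\omega$ on each cell. Every learning algorithm for $\cH$ is then robust in the sense of \citet{Xu12}. The next lemma is their bound with the second term halved; see Appendix~\ref{app:standard}.

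\begin{lemma}\label{lem:robust}
If $\cH$ is $(K,\omega)$-robust, then for every learning algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap\le\omega+\frac M2\sqrt{\frac{2K\log2+2\log(1/\delta)}{|\cS|}}.
\]
\end{lemma}

\section{Elementary generalization analysis of MPNNs}\label{sec:results}

We now state the equicontinuity theorem, the generalization bounds that follow from it, and the optimal exponent.

\subsection{Equicontinuity}

The following result is Theorem~17 of \citet{Vas25} with an explicit $\gamma$.

\begin{theorem}\label{thm:main}
For all $n\in\Nb$, $G,H\in\cG_n$, and $h\in\cH$,
\[
\|\hb_G-\hb_H\|_2\le2^{(L+3)/2}\,C\,\bigl(\td(G,H)/n^2\bigr)^{1/4}.
\]
Hence, for every $\varepsilon>0$, the number $\gamma(\varepsilon)\coloneqq\varepsilon^4/(4^{L+3}C^4)$ satisfies
\[
\td(G,H)\le n^2\gamma(\varepsilon)\implies\|\hb_G-\hb_H\|_2\le\varepsilon.
\]
\end{theorem}

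The proof is in Appendix~\ref{app:main}, and its idea is as follows. Let $Q(Z)$ be the mean squared difference of a pair $Z$ of feature matrices under the optimal coupling. A Lipschitz update increases $Q$ by at most a constant factor. Aggregation, denoted by $T$, is almost self-adjoint for $Q$. Expanding $Q(T^2Z-2Z)\ge0$ then shows that the excess $Q(TZ)-2Q(Z)$ at least doubles, up to a small error, when $Z$ is replaced by $TZ$. Since the excess is bounded, it must have been small from the start.

\subsection{Generalization bounds}\label{sec:gen}

The original bounds are expressed through the best possible $\gamma$ and its generalized inverse. Let $\bar\gamma(\varepsilon)$ be the supremum of all $\rho>0$ such that $\td(G,H)\le n^2\rho$ implies $\|\hb_G-\hb_H\|_2\le\varepsilon$, for all $n$, $G,H\in\cG_n$, and $h\in\cH$. For $y>0$, set $\ginv(y)\coloneqq\inf\{\varepsilon>0\mid\bar\gamma(\varepsilon)\ge y\}$. This function is non-decreasing, and Theorem~\ref{thm:main} gives
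\[
\ginv(y)\le2^{(L+3)/2}\,C\,y^{1/4}.
\]

\begin{proposition}\label{prop:gen}
For $n\in\Nb$ and $\varepsilon>0$, the class $\cH$ is $\bigl(2\cN(\cG_n,\td,\varepsilon),\,L_\ell L_{\FNN}\,\ginv(2\varepsilon/n^2)\bigr)$-robust. Hence, for every learning algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap\le L_\ell L_{\FNN}\,\ginv\Bigl(\frac{2\varepsilon}{n^2}\Bigr)+\frac M2\sqrt{\frac{4\cN(\cG_n,\td,\varepsilon)\log2+2\log(1/\delta)}{|\cS|}}.
\]
\end{proposition}

To bound the covering number, \citet{Vas25} arrange the \wlone{} classes in a tree and repeatedly merge its leaves. Counting edges modulo $k+1$ gives a cover of the same size with half the radius.

\begin{proposition}\label{prop:wl}
For $n,k\in\Nb$, we have $\cN(\cG_n,\td,2k)\le N_k\coloneqq\max\{1,m_n/(k+1)\}$. Hence, for every learning algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$,
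\[
\gap\le L_\ell L_{\FNN}\,\ginv\Bigl(\frac{4k}{n^2}\Bigr)+\frac M2\sqrt{\frac{4N_k\log2+2\log(1/\delta)}{|\cS|}}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gen}.

\paragraph{Comparison with the original bounds} Propositions~18 and~19 of \citet{Vas25} have $M$ in place of $M/2$, and the latter has $8k$ and $m_n/(k+1)$ in place of $4k$ and $N_k$. Thus Proposition~\ref{prop:gen} implies the former, and Proposition~\ref{prop:wl} implies the latter for $k<m_n$. It also does so for $k\ge m_n$ if $\delta\le1/2$, since then $\log2+\frac12\log(1/\delta)\le2\log(1/\delta)$. In the remaining case, the original formula counts less than one ball and can fail.\footnote{Take $L_{\FNN}=0$, the constant prediction $1$, the cross-entropy loss, uniformly random labels, and $|\cS|=1$. The generalization error is always $1/2$, whereas the formula tends to $0$ as $k\to\infty$ and $\delta\to1$.}

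\subsection{The optimal exponent}

The exponent $1/4$ comes from comparing the cut norm with the spectral norm. Replacing this one step by Grothendieck's inequality gives the best exponent; see Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
For all $n\in\Nb$, $G,H\in\cG_n$, and $h\in\cH$,
\[
\|\hb_G-\hb_H\|_2\le2^{(L+5)/2}\,C\,\bigl(\td(G,H)/n^2\bigr)^{1/2}.
\]
Conversely, for every even $q\ge2$, there are graphs $G,H$ of order $n=2q^2$ and a one-layer MPNN with $C(h)=1$ such that $\td(G,H)/n^2\le1/(4q^2)$ and $|\hb_G-\hb_H|=1/(4q)$.
\end{proposition}

In particular, the first term in Proposition~\ref{prop:wl} is at most $2^{(L+7)/2}CL_\ell L_{\FNN}\sqrt{k}/n$.

\section{Limitations and future work}

We treat the setting of the equicontinuity theorem, that is, unlabeled graphs and order-normalized sum aggregation. We do not revisit the results of \citet{Vas25} on special graph families, regression, or the Forest distances. Our proof uses the symmetry of the adjacency matrices, so directed graphs would need another argument. We have not optimized the dependence on $L$.

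\section{Conclusion}

One inequality for the quadratic form of a doubly-stochastic matrix proves that MPNNs are equicontinuous in the Tree distance. A count of edges and Hoeffding's inequality then give the generalization bounds. \emph{The whole analysis takes place on finite graphs and comes with explicit constants.}

\appendix

\section{Proof of the equicontinuity theorem}\label{app:main}

This section uses no other result of the paper.

\begin{restated}[Theorem~\ref{thm:main} in the main text]
Let $G,H\in\cG_n$ and $\eta\coloneqq\td(G,H)/n^2$. Every $h\in\cH$ satisfies $\|\hb_G-\hb_H\|_2\le2^{(L+3)/2}C\eta^{1/4}$.
\end{restated}

\begin{proof}
Let $S\in D_n$ attain the Tree distance, and put
\[
A\coloneqq A(G)/n,\qquad B\coloneqq A(H)/n,\qquad E\coloneqq AS-SB,
\]
so that $\|E\|_\square=\eta n$. Call a pair $Z=(X,Y)$ of $n\times d$ matrices \emph{$R$-bounded} if all rows of $X$ and $Y$ have Euclidean norm at most $R$.

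\medskip\noindent\emph{Step 1: The error term.} We claim that, with $\kappa\coloneqq2\sqrt\eta$,
\begin{equation}\label{eq:error}
|\tr(X^\top EY)|\le\kappa nR^2\qquad\text{for every $R$-bounded pair }(X,Y).
\end{equation}
The entries of $AS$ and $SB$ lie in $[0,1/n]$, so every column $x$ of $E$ has $nx\in[-1,1]^n$. By~\eqref{eq:signs}, with $y$ the sign vector of $E^\top x$, we get $\|E^\top x\|_1\le4\eta$. Thus all columns of $E^\top E$ have $1$-norm at most $4\eta$, which bounds its eigenvalues by $4\eta$. So $E$ has spectral norm at most $\kappa$, and Cauchy--Schwarz gives~\eqref{eq:error}.

\medskip\noindent\emph{Step 2: Aggregation.} For $Z=(X,Y)$ and $Z'=(X',Y')$, define $TZ\coloneqq(AX,BY)$ and
\[
\langle Z,Z'\rangle\coloneqq\frac1n\sum_{u,v}S_{uv}\,(X_u-Y_v)\cdot(X'_u-Y'_v),\qquad Q(Z)\coloneqq\langle Z,Z\rangle\ge0.
\]
We claim that
\begin{equation}\label{eq:key}
\Delta(Z)\coloneqq Q(TZ)-2Q(Z)\le8\kappa R^2\qquad\text{for every $R$-bounded }Z.
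\end{equation}
The map $T$ preserves $R$-boundedness, since $A$ and $B$ are non-negative with row sums at most $1$. As $S$ is doubly stochastic,
\[
n\langle Z,Z'\rangle=\tr\bigl(X^\top X'+Y^\top Y'-X^\top SY'-X'^\top SY\bigr).
\]
As $A$ and $B$ are symmetric, it follows that
\[
n\langle TZ,Z'\rangle-n\langle Z,TZ'\rangle=\tr(X'^\top EY)-\tr(X^\top EY').
\]
Taking $Z'=TZ$ and using~\eqref{eq:error} gives $\langle Z,T^2Z\rangle\ge Q(TZ)-2\kappa R^2$. Therefore
\begin{align*}
0\le Q(T^2Z-2Z)&\le Q(T^2Z)-4Q(TZ)+4Q(Z)+8\kappa R^2\\
&=\Delta(TZ)-2\Delta(Z)+8\kappa R^2.
\end{align*}
The supremum $\Delta^*$ of $\Delta$ over the $R$-bounded pairs is finite, because $Q\le4R^2$ on them. The last display gives $2\Delta^*\le\Delta^*+8\kappa R^2$, which is~\eqref{eq:key}.

\medskip\noindent\emph{Step 3: The layers.} Let $Z^{(t)}=(X^{(t)},Y^{(t)})$ hold the features of $G$ and $H$ after $t$ layers, and let $e_t\coloneqq Q(Z^{(t)})^{1/2}$. All initial features agree, so $e_0=0$. The pair $Z^{(t)}$ arises by applying $\varphi_t$ to each row of $TZ^{(t-1)}$. By the definition of $Q$ and~\eqref{eq:key},
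\[
e_t\le L_{\varphi_t}\,Q(TZ^{(t-1)})^{1/2}\le\sqrt2\,L_{\varphi_t}\bigl(e_{t-1}+2R_{t-1}\sqrt\kappa\bigr).
\]
The two arguments of $\psi$ differ by $\frac1n\sum_{u,v}S_{uv}(X^{(L)}_u-Y^{(L)}_v)$, which has norm at most $e_L$ by Cauchy--Schwarz. Unrolling the recursion, we obtain
\begin{equation}\label{eq:final}
\|\hb_G-\hb_H\|_2\le L_\psi e_L\le2^{1+L/2}\,C(h)\sqrt\kappa.
\end{equation}
Substituting $\kappa=2\sqrt\eta$ finishes the proof.
\end{proof}

\section{Missing proofs from Sections~\ref{sec:tree} and~\ref{sec:robust}}\label{app:standard}

Both arguments are standard and are included to keep the paper self-contained.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Taking $S$ to be the identity gives $\td(G,G)=0$ and the bound $2k$. Transposition gives symmetry. By~\eqref{eq:cut}, multiplying by a doubly-stochastic matrix on either side does not increase the cut norm. Since $D_n$ is closed under products, the triangle inequality follows from
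\[
A_1SS'-SS'A_3=(A_1S-SA_2)S'+S(A_2S'-S'A_3).
\]

Now let $G$ and $H$ be \wlone-equivalent. In both graphs, a stable color $c$ has the same number $n_c$ of vertices, and each of them has the same number $d_{cc'}$ of neighbors of color $c'$. Put $S_{uv}\coloneqq1/n_c$ if $u\in V(G)$ and $v\in V(H)$ both have color $c$, and $S_{uv}\coloneqq0$ if their colors differ. Then $S\in D_n$. For $u$ of color $c$ and $v$ of color $c'$,
\[
(A(G)S)_{uv}=d_{cc'}/n_{c'}=d_{c'c}/n_c=(SA(H))_{uv},
\]
where the middle equality counts the edges between the two colors in two ways.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $\hat\mu$ be the empirical distribution of $\cS$, and let $\tau\coloneqq\sqrt{(K\log2+\log(1/\delta))/(2|\cS|)}$. For a fixed set $U\subseteq\cZ$, the inequality of \citet{Hoe63} states that $\Pr[\hat\mu(U)-\mu(U)>\tau]\le e^{-2|\cS|\tau^2}$, which equals $2^{-K}\delta$. There are at most $2^K$ unions of cells, and they are closed under complements. So, with probability at least $1-\delta$, all of them satisfy $|\hat\mu(U)-\mu(U)|\le\tau$.

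Assume this event. Let $f(G,y)\coloneqq\ell(h_\cS(G),y)$, and let $g$ equal, on each cell, the minimum of $f$ on that cell. Since $0\le f-g\le\omega$, the averages of $f-g$ under $\mu$ and $\hat\mu$ differ by at most $\omega$. Since $g=\int_0^M1_{\{g>s\}}\,ds$ and each $\{g>s\}$ is a union of cells, the averages of $g$ differ by at most $M\tau$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:gen}}\label{app:gen}

We first unpack the definition of $\ginv$. For $y>0$, $G,H\in\cG_n$, and $h\in\cH$,
\begin{equation}\label{eq:inverse}
\td(G,H)\le n^2y\implies\|\hb_G-\hb_H\|_2\le\ginv(y).
\end{equation}
If $\td(G,H)<n^2y$, every $\varepsilon$ with $\bar\gamma(\varepsilon)\ge y$ bounds $\|\hb_G-\hb_H\|_2$ by definition, which gives the claim. The case of equality reduces to this one. Form $G_r$ and $H_r$ by replacing each vertex with $r$ non-adjacent twins and adding one isolated vertex. Let $S$ be optimal for $G,H$, and let $J_r$ be the all-ones $r\times r$ matrix. By~\eqref{eq:cut}, the doubly-stochastic matrix $(S\otimes J_r/r)\oplus(1)$ shows that
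\[
\td(G_r,H_r)\le r^2\,\td(G,H)<(nr+1)^2y.
\]
As $r\to\infty$, we have $r/(nr+1)\to1/n$, so $\hb_{G_r}\to\hb_G$ and $\hb_{H_r}\to\hb_H$ by the continuity of the $\varphi_t$ and $\psi$. This proves~\eqref{eq:inverse}.\footnote{We use one function $\bar\gamma$ for all orders, as Proposition~20 of \citet{Vas25} does. If $\bar\gamma$ is instead defined for each $n$ separately, the strict case of~\eqref{eq:inverse} is unchanged. It gives Proposition~\ref{prop:wl} with the original $8k$, since $4k<8k$, and Proposition~\ref{prop:gen} whenever $2\varepsilon$ is not one of the finitely many values of $\td$ on $\cG_n$.}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Partition $\cG_n$ into $\cN(\cG_n,\td,\varepsilon)$ cells of diameter at most $2\varepsilon$, and pair each cell with each of the two labels. If $(G,y)$ and $(H,y)$ lie in the same resulting cell, then~\eqref{eq:inverse} gives
\[
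|\ell(h(G),y)-\ell(h(H),y)|\le L_\ell L_{\FNN}\|\hb_G-\hb_H\|_2\le L_\ell L_{\FNN}\,\ginv(2\varepsilon/n^2).
\]
This is the claimed robustness, and Lemma~\ref{lem:robust} gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wl}]
If $k\ge\binom n2$, one ball of radius $2k$ covers $\cG_n$ by Lemma~\ref{lem:tree}. Otherwise, sort the $m_n$ equivalence classes by their number of edges modulo $k+1$. Some residue $r\in\{0,\dots,k\}$ receives at most $m_n/(k+1)$ classes. Choose one graph from each of these classes.

Any graph can be brought to residue $r$ by changing at most $k$ edges: delete edges if it has at least $r$, and add edges if it has fewer. The resulting graph is \wlone-equivalent to a chosen one. By Lemma~\ref{lem:tree}, the balls of radius $2k$ around the chosen graphs cover $\cG_n$. Now apply Proposition~\ref{prop:gen} with $\varepsilon=2k$.
\end{proof}

\section{Proof of the optimal exponent}\label{app:sharp}

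Grothendieck's inequality, with the constant of \citet{Kri79} rounded up to $2$, states the following. For every real $n\times n$ matrix $E$ and all vectors $X_u,Y_v$ in the Euclidean unit ball of any dimension,
\[
\Bigl|\sum_{u,v}E_{uv}\,X_u\cdot Y_v\Bigr|\le2\max_{x,y\in\{-1,1\}^n}|x^\top Ey|.
\]

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Together with~\eqref{eq:signs}, this inequality gives~\eqref{eq:error} with $\kappa=8\eta$. Steps~2 and~3 of Appendix~\ref{app:main} use $\kappa$ only through~\eqref{eq:error}, so~\eqref{eq:final} yields the upper bound.

For the lower bound, define $g,g'\in\Rb^q$ by $g_i\coloneqq2\lfloor i/2\rfloor$ and $g'_i\coloneqq2\lceil i/2\rceil-1$, that is,
\[
g=(0,2,2,\dots,q-2,q-2,q),\qquad g'=(1,1,3,3,\dots,q-1,q-1).
\]
Let $\Pi,\Pi'\in D_q$ be the symmetric matrices that average over the level sets of $g$ and $g'$, respectively, and let $P\coloneqq\Pi\Pi'$. Then
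\begin{equation}\label{eq:interlace}
P^\top g=\Pi'g=g',\qquad g-Pg'=g-\Pi g'=(-1,0,\dots,0,1).
\end{equation}
In particular, $\sum_ig_i=\sum_ig'_i$.

Let $G$ be the bipartite graph whose two sides are copies of $[q]\times\Zb_q$, in which the left vertex $(i,a)$ is adjacent to the right vertex $(j,b)$ if $(b-a)\bmod q<g_i$. Thus $(i,a)$ has degree $qg_i$, and every right vertex has $g_i$ neighbors in $\{i\}\times\Zb_q$. Define $H$ in the same way from $g'$.

Let $S\in D_n$ have entry $P_{ii'}/q$ between left vertices $(i,a)$ and $(i',a')$, entry $1/q^2$ between any two right vertices, and zeros elsewhere. The matrix $A(G)S-SA(H)$ vanishes within each side. For a left vertex $u=(i,a)$ and a right vertex $w$, its $(u,w)$ entry is $(g-Pg')_i/q$, and its $(w,u)$ entry is $(P^\top g-g')_i/q$. By~\eqref{eq:interlace}, it has $q^3$ entries $1/q$, as many entries $-1/q$, and no other non-zero entries. Hence $\td(G,H)\le q^2=n^2/(4q^2)$.

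Finally, let $\hb^{(0)}=1$, let $\varphi_1(x)$ be the distance from $x$ to $\frac1q\Zb$, and let $\psi$ be the identity, so that $C(h)=1$. The right vertices have the same degree in both graphs and receive the same feature. The left vertices receive $\varphi_1(g_i/(2q))=0$ in $G$ and $\varphi_1(g'_i/(2q))=1/(2q)$ in $H$. They make up half of the vertices, so $\hb_H-\hb_G=1/(4q)$.
\end{proof}

\end{document}
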